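# Lipschitz Bandits in Logarithmic Space by a Descending Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Huang (2025) showed that $O(\log T)$ bits of memory suffice for regret $\widetilde O\big(T^{\frac{d_z+1}{d_z+2}}\big)$ in Lipschitz bandits of zooming dimension $d_z$. We give a simpler proof. Instead of comparing regions with an empirically best arm, we compare them with a threshold that only decreases. The analysis then follows from one invariant: the threshold is at least the optimal reward, and every arm in a visited cube of side $r$ has mean within $10r$ of it. We obtain the same space bound, confidence level and power of the logarithm, with a smaller leading constant and without knowledge of $d_z$. A short final section checks a version of the invariant for the original algorithm, Log-Li, and recovers its stated bound too.

## 1 Introduction

In a bandit problem, a learner repeatedly chooses an arm, observes a noisy reward, and tries to earn nearly as much as the best arm would. In the Lipschitz version the arms form a metric space, and nearby arms have similar means. The classical algorithms (Kleinberg et al., 2008; Bubeck et al., 2011) refine the promising regions and keep statistics for each of them, which can take memory polynomial in the horizon $T$.

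Zhu and Huang (2025) reduced the memory to $O(\log T)$ bits. Their algorithm, Log-Li, searches a tree of cubes to depth $m$ in round $m$, and prunes against the best estimate of round $m-1$. The analysis first follows the optimal arm through all depths to show that it survives. It then uses survival to compare estimates from different rounds and depths. Finally it evaluates a weighted series and tunes the number of rounds to $d_z$. This suggests a question:

*How much of this argument does the logarithmic space bound require?*

We show that the empirical benchmark, the depth limits and the tuning can all be dropped. Our algorithm, Descent, keeps an upper bound $\theta$ on the optimal reward and refines each cube until it is clearly below $\theta$. A search that finishes has therefore shown that $\theta$ can be lowered.

### 1.1 Problem Definitions and Preliminaries

The arm set is $\mathcal A=[0,1]^d$ with the sup norm, and the mean reward $\mu:\mathcal A\to\mathbb R$ is 1-Lipschitz. Let $x^\star$ be a maximizer, $\mu^\star=\mu(x^\star)$, and $\Delta_x=\mu^\star-\mu(x)$, so that $0\le\Delta_x\le1$. The regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$. We fix $0<\delta\le\frac12$ and write $L=\ln(T/\delta)\ge\ln2$.

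Playing $x_t$ returns $\mu(x_t)$ plus noise that is centered and 1-sub-Gaussian given the past. We use Hoeffding's inequality in the following form. If the start and the length $n$ of a block of pulls are determined by the history before it, then given that history its average noise $\bar\xi$ satisfies

$$\mathbb P(|\bar\xi|>a)\le 2e^{-na^2/2}\qquad(a>0).\tag{1}$$

We use the same zooming parameters as Zhu and Huang.

**Definition 1.** Let $X_r=\{x:\Delta_x\le r\}$, and let $N_r$ be the $\frac r2$-packing number of $X_{16r}$. The *zooming dimension* $d_z\ge0$ is the least exponent, and the *zooming constant* $C_z$ is then the least constant, such that $N_r\le C_zr^{-d_z}$ for all $0<r<1$.

A *cube* is a closed dyadic subcube of $\mathcal A$, with side $r\in\{1,\frac12,\frac14,\dots\}$. All sums over sides range over this set. The *root* is $\mathcal A$, and the *children* of a cube are its $2^d$ subcubes of half the side. Cubes of side $r$ are balls of radius $r/2$ with disjoint interiors, so

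$$\text{at most } C_zr^{-d_z}\text{ cubes of side } r \text{ lie in } X_{16r}.\tag{2}$$

This also holds for $r=1$, because letting $r\uparrow1$ in Definition 1 gives $C_z\ge1$.

When counting bits, we treat $d$ as a constant and assume that rewards have absolute value $T^{O(1)}$. Zhu and Huang's space analysis assumes rewards bounded by 1. The regret bounds need neither of our two assumptions.

### 1.2 Main Results

**The space–regret guarantee.** Our main proof establishes the following.

**Theorem 1.** *Descent uses $O(\log T)$ bits and does not know $d_z$ or $C_z$. With probability at least $1-\delta$,*

$$R(T)\le 231\,C_z^{\frac1{d_z+2}}\;T^{\frac{d_z+1}{d_z+2}}L^{\frac1{d_z+2}}.$$

*In particular, with probability exceeding $1-2\delta$,*

$$R(T)\le(512C_z+16)\,T^{\frac{d_z+1}{d_z+2}}L^{\frac1{d_z+2}}.\tag{3}$$

Bound (3) in $O(\log T)$ bits is the guarantee of Zhu and Huang's Theorem 1. Our proof, in Section 3, shares the standard facts (1) and (2) with theirs. Their survival lemma and gap lemma are replaced by one invariant (Lemma 3), each half of which follows from a single test. No two estimates are ever compared. The same invariant bounds the regret of a pull, the number of cubes, the number of repeated searches, and the gap of the final arm.

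**The original algorithm.** Zhu and Huang state their theorem for Log-Li, so we also prove that form. Section 4 specifies the algorithm and our conventions for rounding and for reaching the horizon.

**Theorem 2.** *Log-Li with $B=\max\big\{2,\big\lfloor\frac{\log_2(T/L)}{d_z+2}\big\rfloor\big\}$ rounds uses $O(\log T)$ bits and satisfies (3) with probability at least $1-\delta$.*

Theorem 1 does not depend on Theorem 2. Zhu and Huang's space lower bound is a separate result, which we do not revisit.

### 1.3 Other Related Work

**Bandits with little memory.** Liau et al. (2018) save space for finitely many arms by rescanning them against a retained benchmark. We take from Zhu and Huang (2025) the idea of repeating a depth-first search of the dyadic tree with fresh samples. Sharma et al. (2026) carry the survival and gap lemmas over to dueling feedback. Lyu and Huang (2026) study memory and batch constraints jointly, also using a reference arm, with rates in terms of $d$.

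**Lipschitz bandits.** The principle that an optimistic search opens only near-optimal cells underlies the work of Bubeck et al. (2011) and Munos (2011). Sampling a cube about $L/r^2$ times and counting cubes by (2) follows Feng et al. (2022). Feng (2026) avoids knowledge of $d_z$ in the batched setting by a data-dependent stopping rule, analyzed through a critical radius. Our stopping rule is of that kind.

**Searching against a threshold.** Relaxing an optimistic threshold between depth-first searches is the idea of IDA\* (Korf, 1985), and Descent can be viewed as a noisy variant of it. Salgia et al. (2020) test cells against a threshold in Gaussian process optimization, and move that threshold by binary search.

## 2 Algorithm

Put $\ell=\lceil2L\rceil$, so that $2\le\ell\le3L$. For a cube $C$ of side $r$, the routine $\mathrm{Mean}(C)$ plays the center of $C$ exactly $\ell/r^2$ times, rounds each reward to the nearest multiple of $r$, and returns the average.

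Descent has three global variables:

- the threshold $\theta$;
- a smallest cube $D$ visited so far, whose side we always denote by $s$;
- a counter $W$, which adds up the number of pulls times the side over all visits.

**Algorithm 1: Visit(C), for a cube C of side r**

```
1  if r < s then D ← C                      (s is now r)
2  W ← W + ℓ/r
3  if W > T·s then commit: play the center of D for all remaining steps
4  if Mean(C) > θ − 3r then split C: call Visit on each child in turn
```

**Algorithm 2: Descent**

```
Input: horizon T, error probability δ
θ ← ⌈Mean(A)⌉ + 2;  D ← A;  W ← 0
repeat
    Visit(A)
    θ ← θ − s
```

The run is cut off after $T$ pulls. A *visit* is any call of Algorithm 1, including one that commits. A *sweep* is one iteration of the loop. Line 3 ends exploration when its cost, of order $W$, overtakes the cost of staying in $D$, of order $Ts$.

For example, if all rewards are $0$, a cube is split exactly when $r>\theta/3$. The threshold then takes the values $2,\frac32,1,\frac34,\frac12,\frac38,\dots$, and the search deepens by one level every two sweeps.

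## 3 Space and Regret Analysis

### 3.1 Space Analysis

**Lemma 1.** *Descent can be run in $O(\log T)$ bits.*

*Proof.* If $\ell>T$, it plays a single arm throughout, so assume $\ell\le T$. A visit that reaches line 4 has $\ell/r\le W\le Ts\le Tr$, and hence $\ell/r^2\le T$. Every visited cube is the root or a child of such a cube. Thus all depths are $O(\log T)$, and the integer $W$ is at most $3T$.

Store a cube as its path from the root, a string of digits in base $2^d$. The recursion needs no stack. After a split, append the digit $0$. Otherwise, delete all trailing digits $2^d-1$ and increment the last remaining digit. If no digit remains, the sweep is over.

Besides $W$, $D$ and the current cube, we store $\theta$ and the pull counter and running sum of Mean. These three are integer multiples of $s$ with absolute value $T^{O(1)}$, so each takes $O(\log T)$ bits. □

If only the means are bounded by $T^{O(1)}$, the lemma still holds with probability at least $1-\delta/2$. Indeed, by (1), with that probability all $T$ noise terms have absolute value at most $\sqrt{2\ln(4T/\delta)}$.

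### 3.2 Regret Analysis

Randomness enters only through the next lemma.

**Lemma 2.** *Let $\mathcal E$ be the event that every completed call $\mathrm{Mean}(C)$ satisfies*

$$|\mathrm{Mean}(C)-\mu(x)|\le2r\quad\text{for all }x\in C,$$

*where $r$ is the side of $C$. Then $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Rounding contributes at most $r/2$ to the error, and so does moving from the center to $x$. By (1), the average noise of the $j$-th call exceeds $r$ in absolute value with probability at most $2e^{-\ell/2}\le2\delta/T$. At most $T/\ell\le T/2$ calls are completed, so a union bound over $j$ finishes the proof. □

We now prove the invariant.

**Lemma 3.** *On $\mathcal E$, at the start of every visit to a cube $C$ of side $r$,*

$$\mu^\star\le\theta<\mu(x)+10r\qquad\text{for all }x\in C.\tag{4}$$

*Proof.* The initial threshold satisfies $\mu(x)\le\theta<\mu(x)+5$ for all $x\in\mathcal A$.

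For the left inequality, consider a finished sweep. The cubes that it visited but did not split cover $\mathcal A$, so one of them contains $x^\star$. Call it $C'$, and let $r'\ge s$ be its side. Then

$$\mu^\star\le\mathrm{Mean}(C')+2r'\le\theta-r'\le\theta-s,$$

and $\theta-s$ is the next threshold.

The right inequality holds at the root because $\theta$ never increases. Any other visited cube has a parent $P$, of side $2r$, that was split in the current sweep. Hence $\mu(x)\ge\mathrm{Mean}(P)-4r>\theta-10r$. □

*Proof of Theorem 1.* Lemma 1 gives the space bound. Assume $\mathcal E$. By (4), every visited cube of side $r$ lies in $X_{10r}$. So by (2) there are at most $C_zr^{-d_z}$ such cubes.

Fix a side $u$, and consider the visits for which $s=u$ after line 1. They are all to cubes of side at least $u$. The first is to a cube of side exactly $u$, so at that moment (4) gives $\theta<\mu^\star+10u$. While $s=u$, each finished sweep lowers $\theta$ by $u$, and $\theta$ stays at least $\mu^\star$. These visits therefore belong to at most ten sweeps.

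A sweep visits each cube at most once. Summing two geometric series of ratio at most $\frac12$, we find that at all times

$$W\le\sum_{u\ge s}10\sum_{r\ge u}C_zr^{-d_z}\,\frac{\ell}{r}\le40\,C_z\ell\,s^{-(d_z+1)}.$$

With $\rho=(40C_z\ell/T)^{1/(d_z+2)}$, this gives

$$s\ge\rho\quad\Longrightarrow\quad W\le T\rho\le Ts.\tag{5}$$

The regret has three parts.

- *Exploration.* Whenever line 4 is reached, $W\le T\rho$. This follows from (5) if $s\ge\rho$, and from line 3 if $s<\rho$. The pulls of a visit cost at most $10r\cdot\ell/r^2$, which is ten times its contribution to $W$. Together they cost at most $10T\rho$.
- *Commitment.* By (5), line 3 can commit only when $s<\rho$. Since $D\subseteq X_{10s}$, the remaining pulls cost at most $10T\rho$.
- *Initialization.* The first call of Mean costs at most $\min\{\ell,T\}\le T(\ell/T)^{1/(d_z+2)}\le T\rho$.

Thus $R(T)\le21T\rho$. The first bound of the theorem follows from $40\ell\le120L$ and $21\sqrt{120}<231$. Bound (3) follows because $C_z\ge1$. □

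## 4 The Bound for Log-Li

### 4.1 The Algorithm

Let $r_m=2^{1-m}$. Round $m=1,\dots,B$ of Log-Li is a depth-first search from the root. In a cube of side $r$, it plays $\lceil16L/r^2\rceil$ arms of the cube and averages their rewards. If $r>r_m$, it splits the cube exactly when this average exceeds $\tilde\mu^{m-1}-4r$. Here $\tilde\mu^m$ is the largest average obtained in round $m$ on a cube of side $r_m$. After round $B$, it plays an arm of the cube that attained $\tilde\mu^{B-1}$ for the remaining steps.

We have made the sample sizes and $B$ integers. We round rewards to multiples of $r/4$ so that sums have finite precision; the regret proof also holds without rounding. We let the last block run until the horizon, whereas the published pseudocode skips a block that does not fit. That pseudocode also starts each maximum at $0$, which changes nothing below when $\mu^\star\ge0$.

### 4.2 Proof of Theorem 2

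We check that Log-Li satisfies (4) below the root, with $14$ in place of $10$. Its benchmark is empirical, so the left inequality does need Zhu and Huang's survival argument, which we include.

*Proof.* For space, use the traversal of Lemma 1 and store three averages with their cubes.

For regret, let $\sigma=(L/T)^{1/(d_z+2)}$. If $\sigma>\frac14$, then $R(T)\le T\le4T\sigma$ and we are done. Otherwise $2\sigma\le r_B<4\sigma$.

Apply (1) with $a=3r/8$, and take a union bound as in Lemma 2. With probability at least $1-\delta$, every average is within $r+\frac r8+\frac{3r}8=\frac32r$ of $\mu$ throughout its cube. In particular, $\tilde\mu^m\le\mu^\star+\frac32r_m$ for every finished round.

In round $m$, a cube of side $r>r_m$ containing $x^\star$ has average at least $\mu^\star-\frac32r\ge\tilde\mu^{m-1}-3r$, so it is split. A finished round $m$ therefore samples a cube of side $r_m$ containing $x^\star$, and so

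$$\theta_m:=\tilde\mu^m+\tfrac32r_m\ge\mu^\star.$$

If $x$ lies in a non-root cube of side $r$ visited in round $m$, the test at its parent gives

$$\mu(x)>\tilde\mu^{m-1}-8r-3r\ge\theta_{m-1}-14r.$$

Hence every visited cube of side $r$ lies in $X_{14r}$, the root trivially so. A visit costs at most $14r\lceil16L/r^2\rceil\le245L/r$. The final arm has mean at least $\theta_{B-1}-3r_{B-1}\ge\mu^\star-6r_B$. By (2),

$$R(T)\le\sum_{u\ge r_B}\sum_{r\ge u}245\,C_zL\,r^{-(d_z+1)}+6r_BT\le980\,C_zL\,r_B^{-(d_z+1)}+6r_BT\le(490C_z+24)\,T\sigma.$$

Since $C_z\ge1$, this implies (3). □

Our $B$ is slightly smaller than the real number chosen by Zhu and Huang. This compensates for their estimate $\sum_{m=1}^B(B-m+1)a^m\le2a^B$, which fails at $a=2$ (that is, $d_z=0$) once $B\ge3$.

## 5 Conclusions

The logarithmic space guarantee for Lipschitz bandits follows from Hoeffding's inequality, the packing bound, and the invariant $\mu^\star\le\theta<\mu(x)+10r$. The invariant shows that visited cubes are nearly optimal and that at most ten sweeps occur at each record depth. It holds at every visit, so the algorithm can decide when to stop exploring without knowing the zooming dimension.

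## References

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

Y. Feng. Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension. arXiv:2609.05214, 2026.

Y. Feng, Z. Huang, and T. Wang. Lipschitz bandits with batched feedback. *Advances in Neural Information Processing Systems*, 35, 2022.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *ACM Symposium on Theory of Computing*, 2008.

R. E. Korf. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence*, 27(1), 1985.

D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. *International Conference on Artificial Intelligence and Statistics*, 2018.

Z. Lyu and Z. Huang. Memory–batch trade-offs in Lipschitz bandits. arXiv:2608.07922, 2026.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems*, 24, 2011.

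S. Salgia, S. Vakili, and Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. arXiv:2010.13997, 2020.

M. Sharma, S. Jain, V. Aggarwal, and G. Ghalme. Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523, 2026.

X. Zhu and Z. Huang. Lipschitz bandits in optimal space. *International Conference on Learning Representations*, 2025.
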